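# THE HARMONIC GAP BY A BIRTHDAY BOUND: A SHORT PROOF OF THE ZIPFIAN TESTING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of samples needed to test identity to a known distribution can be very sensitive to the testing radius. For Zipfian nulls $q_i\asymp 1/(Li)$, Dewasurendra (2026) showed that it is

$$\Theta\big(L\sqrt m\,\max\{1,(\varepsilon L)^{-2}\}\big),$$

where $m$ is the largest index followed by null mass at least $\varepsilon$. We give a short, self-contained proof. The upper bound ignores all coordinates beyond $2m+2$ and applies Chebyshev's inequality to one statistic. The lower bound cuts the tail at rescaled squares and moves the mass of each block to one random member. The change is invisible until some block is sampled twice, so a union bound gives $\Omega(L\sqrt m)$. Paninski's paired signs cover small radii. The proof uses no earlier testing theorem, no Poissonization and no conditioning of the prior. Its constants are explicit and polynomial in the width of the Zipf envelope.

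## 1 INTRODUCTION

An identity tester knows a distribution $q$ on $[k]$ and receives samples from an unknown $p$. It must accept if $p=q$ and reject if $d_{\rm TV}(p,q)>\varepsilon$. Valiant & Valiant (2017) determined the sample cost for each $q$ up to a constant rescaling of $\varepsilon$. For the harmonic law $q_i=1/(iH_k)$, with $H_k=\sum_{j\le k}1/j$, that rescaling changes the cost by a power of $k$. Canonne (2024) asked for bounds without this loss.

Dewasurendra (2026) found the correct order for every null within a constant factor of the harmonic law. That proof links two testers by a water-filling inequality. Its lower bound thins the tail independently, restores the total mass through a reservoir coordinate, conditions on a good event, and estimates an exponential moment. It also invokes both the upper and the lower bound of Valiant and Valiant.

We derive the same theorem from one observation: each range of indices $(t/2,t]$ has null mass $\Omega(1/L)$. Doubling the tail quantile therefore gives the tester a margin of order $1/L$, and halving it gives the adversary the same margin.

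**Contributions.**

1. We prove the lower bound $\Omega(L\sqrt m)$, which closes the harmonic gap, by a coupling and two uses of $\sum_{j\ge s}j^{-2}<2/s$. Every draw of the prior is a probability distribution and is $\varepsilon$-far from $q$, so no concentration estimate is needed.
2. We prove the upper bound at all radii with one fixed-sample statistic and one variance estimate.
3. We obtain explicit constants, without assuming that $q$ is monotone or that $\varepsilon\le1/3$.

## 2 RELATED WORK

**Testing at the exact radius.** The rate proved here is due to Dewasurendra (2026), as is the idea of thinning the tail more heavily at larger ranks. Zhang (2026) characterizes the sample complexity for every null, radius and confidence level, and recovers the harmonic rate as a special case. That paper also reviews earlier solutions for all nulls at constant confidence, by Qin, ProofRush, TP Lab and Dewasurendra. These results are more general than ours. Our aim is a minimal proof for the Zipfian class.

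**Upper-bound methods.** Zhang (2026, Corollary 3 and the discussion after it) notes that discarding tail mass $\varepsilon-\Theta(1/\log k)$ gives a tight bound for Zipf's law at fixed $\varepsilon$. We use the same truncation. Our weights are the Zipfian form of the weights $q_i^{-2/3}$ of Valiant & Valiant (2017). The split-sample statistic follows Chhor & Carpentier (2022). Under a Zipf envelope it can be analyzed in a few lines, without their general theorems.

**Lower-bound methods.** Hiding a random support until the first collision is a classical argument for uniformity testing (see Goldreich, 2017). Blais et al. (2017) use partitions of the domain for lower bounds against a fixed null. The second proof of Zhang (2026) uses random groups of atoms and signed pairs, which keep the total mass exactly one, and analyzes them in Hellinger distance. Grouping atoms is thus not new. Our simplification is an explicit partition for which the plain birthday bound is already sharp. The small-radius argument is that of Paninski (2008), included for completeness.

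Table 1: Ingredients of the proofs.

| Proof | Upper bound | Lower bound |
|---|---|---|
| Dewasurendra | Valiant–Valiant tester, Poissonized collision test, water filling | thinning, reservoir, conditioning, second moment, Valiant–Valiant bound |
| Zhang, first proof (all nulls) | Poissonized scores, one-atom exponential inequality | signs, deletions, shift, concentration, relative entropy |
| Zhang, second proof (all nulls) | up to six regions, Valiant–Valiant tester, two further statistics | groups and signed pairs, Hellinger distance |
| This paper | one statistic, Chebyshev | birthday bound, signed pairs |

## 3 SETUP AND MAIN RESULT

Call $p$ *far* if $d_{\rm TV}(p,q)=\sum_i(q_i-p_i)_+>\varepsilon$. We write $N^*(q,\varepsilon)$ for the smallest number of independent samples with which a randomized test can accept $q$, and reject each far $p$, with probability at least $2/3$.

For $\kappa\ge1$, a distribution $q$ on $[k]$ is *$\kappa$-Zipfian* with scale $L$ if

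$$\frac1{\kappa Li}\le q_i\le\frac{\kappa}{Li}\qquad(i\in[k]).\tag{1}$$

For real $a,b$, let $(a,b]$ denote $\{i\in[k]:a<i\le b\}$, and let $q(a,b]$ be its null mass. Let $m=m_q(\varepsilon)$ be the largest $t\in[k-1]$ with $q(t,k]\ge\varepsilon$, or $0$ if there is none. Put

$$x=\varepsilon L,\qquad R=L\sqrt m\,\max\{1,x^{-2}\}.$$

**Theorem 1 (Zipfian rate).** *If $q$ is $\kappa$-Zipfian, $\varepsilon>0$ and $m\ge8\kappa^2$, then*

$$\frac{R}{500\,\kappa^4}\le N^*(q,\varepsilon)\le3000\,\kappa^3R.$$

This contains Theorem 1 of Dewasurendra (2026), with $r_\kappa=8\kappa^2$. In display (3) of that paper the radical appears to extend over the maximum. Its abstract and proofs use the rate $R$, and (11) below shows that the other reading fails as $x\to0$.

**Corollary 1 (Harmonic null).** *For $q_i=1/(iH_k)$, Theorem 1 applies with $\kappa=1$ and $L=H_k$, and $ke^{-\varepsilon H_k}-2<m\le ke^{-\varepsilon H_k}$. For each fixed $\varepsilon\in(0,1)$, as $k\to\infty$,*

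$$N^*(q,\varepsilon)=\Theta\big(k^{(1-\varepsilon)/2}\log k\big).$$

Appendix A evaluates the quantile in the corollary. Both halves of the theorem start from

$$q(t/2,t]\ \ge\ \gamma:=\frac1{2\kappa L}\qquad(t\in[k]).\tag{2}$$

This holds because $(t/2,t]$ contains at least $t/2$ indices, each of mass at least $1/(\kappa Lt)$.

## 4 THE ONE-STATISTIC UPPER BOUND

**Dropping the tail.** Set

$$M=\min\{k,2m+2\},\qquad\delta=\min\{\varepsilon,\gamma\}.$$

Then $q(M,k]\le\varepsilon-\delta$. This is clear if $M=k$. Otherwise $q(m+1,k]<\varepsilon$ by maximality of $m$, and $q(m+1,M]\ge\gamma$ by (2). Since $(q_i-p_i)_+\le q_i$, every far $p$ satisfies

$$\sum_{i\le M}|\Delta_i|>\delta,\qquad\text{where }\Delta=p-q.\tag{3}$$

All remaining sums in this section run over $i\le M$.

**The test.** Let $w_i=(i/M)^{2/3}\le1$. Comparison with an integral, followed by (1), gives

$$\sum\frac1{w_i}\le3M,\qquad\sum w_i^2q_i^2\le\frac{\kappa^2}{L^2M^2}\sum\frac1{w_i}\le\frac{3\kappa^2}{L^2M}.\tag{4}$$

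Put $A=\sum w_i\Delta_i^2$ and $\tau=\delta^2/(3M)$. Under the null, $A=0$. For far $p$, Cauchy–Schwarz with (3) and (4) gives $A>\tau$.

Let $\hat p$ and $\hat p'$ be the empirical distributions of two independent batches of $n$ samples. The test rejects when

$$Z=\sum w_i(\hat p_i-q_i)(\hat p_i'-q_i)\ \ge\ \tau/2.$$

**Lemma 1 (Mean squared error).** *With $V=(\sum w_i^2p_i^2)^{1/2}$,*

$$\mathbb E(Z-A)^2\le\frac{2VA}{n}+\frac{V^2}{n^2}.$$

*Proof.* Write $\xi=\hat p-p$ and $\xi'=\hat p'-p$. For a fixed vector $u$, the sum $\sum u_i\hat p_i$ is an average of $n$ independent variables, each with second moment $\sum u_i^2p_i$. Hence

$$\mathbb E\Big(\sum u_i\xi_i\Big)^2\le\frac1n\sum u_i^2p_i.\tag{5}$$

Because $\xi$ and $\xi'$ are independent and centered, the three terms of

$$Z-A=\sum w_i\Delta_i\xi_i+\sum w_i\Delta_i\xi_i'+\sum w_i\xi_i\xi_i'$$

are orthogonal. By (5) and $w_ip_i\le V$, each of the first two has second moment at most $VA/n$. For the third, apply (5) given $\xi'$ and then use $\mathbb E(\xi_i')^2\le p_i/n$. This gives $V^2/n^2$. $\square$

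Let $T=\max\{A,\tau\}$. The triangle inequality, (4) and $w_i\le1$ give $V\le\sqrt3\kappa/(L\sqrt M)+\sqrt A$. Since $\delta\le\kappa/L$,

$$\frac VT\le\frac{\sqrt3\,\kappa}{L\sqrt M\,\tau}+\frac1{\sqrt\tau}=\frac{3\sqrt3\,\kappa\sqrt M}{L\delta^2}+\frac{\sqrt{3M}}{\delta}\le\frac{7\kappa\sqrt M}{L\delta^2}.$$

Take $n=\lceil175\kappa\sqrt M/(L\delta^2)\rceil$. Then $V/n\le T/25$, and Lemma 1 gives $\mathbb E(Z-A)^2\le\frac{51}{625}T^2<T^2/12$. By Chebyshev's inequality, $|Z-A|<T/2$ with probability at least $2/3$. On this event the test is correct: $Z<\tau/2$ under the null, and $Z>A/2>\tau/2$ for far $p$.

Finally, $M\le4m$ and $\delta\ge\min\{1,x\}/(2\kappa L)$, so $n\le\lceil1400\kappa^3R\rceil$. As $\kappa^3R\ge\kappa L\ge1/q_1\ge1$, the test uses $2n\le3000\kappa^3R$ samples.

## 5 THE BIRTHDAY LOWER BOUND

Let $n=N^*(q,\varepsilon)$. Given a random distribution $p$, let $P$ be the law obtained by drawing $p$ and then taking $n$ independent samples from it. If $p$ is always far, a successful test accepts with probability at least $2/3$ under $q^{\otimes n}$ and at most $1/3$ under $P$. Therefore

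$$d_{\rm TV}(P,q^{\otimes n})\ge1/3.\tag{6}$$

**Collapsing blocks.** Let $(B_j)$ be disjoint nonempty subsets of $[k]$, called blocks. Independently for each block, choose a representative $I_j$ with law $q(\cdot\mid B_j)$. Form $p$ from $q$ by moving the whole mass of each $B_j$ to $I_j$.

**Lemma 2 (Birthday bound).** *For this prior,*

$$d_{\rm TV}(P,q^{\otimes n})\le\binom n2\sum_jq(B_j)^2.$$

*Proof.* Draw $n$ independent samples from $q$. Label each by its block, or by its own value if it lies in no block. Let $I_j$ be the first sample that falls in $B_j$, or a fresh draw from $q(\cdot\mid B_j)$ if there is none.

Given the labels, the $I_j$ are independent with laws $q(\cdot\mid B_j)$. So they have the prescribed joint law and are independent of the labels. Replacing every sample in $B_j$ by $I_j$, for all $j$, therefore produces a sequence with law $P$. This replacement changes nothing unless two samples share a block. A union bound over pairs of samples finishes the proof. $\square$

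**Cutting at squares.** Put $s=\lfloor m/(8\kappa^2)\rfloor\ge1$ and $h=m/(2s^2)$, so that $hs\ge4\kappa^2$. The blocks are the nonempty sets among

$$B_j=\big(hj^2,\ h(j+1)^2\big],\qquad j=s,s+1,\dots$$

They partition $S=(m/2,k]$, and $q(S)\ge\varepsilon+\gamma$ by (2) and the definition of $m$. By (1) and $hj\ge1$,

$$\max_{i\in B_j}q_i\le\frac{\kappa}{Lhj^2},\qquad|B_j|\le h(2j+1)+1\le4hj,\qquad q(B_j)\le\frac{4\kappa}{Lj}.\tag{7}$$

Since $\sum_{j\ge s}j^{-2}<2/s$, every choice of representatives has

$$\sum_jq_{I_j}<\frac{2\kappa}{Lhs}\le\gamma.\tag{8}$$

The other points of $S$ thus have null mass greater than $\varepsilon$, and $p$ vanishes on them. So $p$ is always far. Now (6), Lemma 2, (7) and the same series give

$$\frac13\le\frac{n^2}2\sum_{j\ge s}\frac{16\kappa^2}{L^2j^2}\le\frac{16\kappa^2n^2}{L^2s}.$$

As $s\ge m/(16\kappa^2)$, we conclude that

$$N^*(q,\varepsilon)\ge\frac{L\sqrt m}{28\kappa^2}.\tag{9}$$

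If $x\ge1/(4\kappa)$, then $R\le16\kappa^2L\sqrt m$, and (9) gives the lower bound of Theorem 1.

**Small radii.** Suppose $x<1/(4\kappa)$. Then $\eta=4\varepsilon/k$ satisfies $\eta<1/(\kappa Lk)\le\min_iq_i$. For $j\le\lfloor k/2\rfloor$, take independent uniform signs $\sigma_j$ and set

$$p_{2j-1}=q_{2j-1}+\sigma_j\eta,\qquad p_{2j}=q_{2j}-\sigma_j\eta.$$

If $k$ is odd, keep $p_k=q_k$. Each such $p$ is a distribution at distance $\lfloor k/2\rfloor\eta>\varepsilon$ from $q$. For an independent copy $p'$,

$$0\le\sum_i\frac{p_ip_i'}{q_i}=1+\sum_jb_j\sigma_j\sigma_j',\qquad b_j=\frac{\eta^2}{q_{2j-1}}+\frac{\eta^2}{q_{2j}}\le\frac{32\kappa L\varepsilon^2}{k}.$$

Expand the squared likelihood ratio, then use $1+z\le e^z$ and $\cosh z\le e^{z^2/2}$:

$$1+\chi^2(P,q^{\otimes n})=\mathbb E\Big(\sum_i\frac{p_ip_i'}{q_i}\Big)^n\le\prod_j\cosh(nb_j)\le\exp\Big(\frac{256\kappa^2L^2\varepsilon^4n^2}{k}\Big).\tag{10}$$

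Cauchy–Schwarz gives $\chi^2\ge4d_{\rm TV}^2$, so by (6) the left side is at least $13/9>e^{1/4}$. Since $k\ge m$ and $x<1$,

$$N^*(q,\varepsilon)\ge\frac{\sqrt k}{32\kappa L\varepsilon^2}=\frac{L\sqrt k}{32\kappa x^2}\ge\frac R{32\kappa}.\tag{11}$$

This completes the proof of Theorem 1. $\square$

## 6 WHY SQUARES APPEAR

This section explains the choice of blocks and is not part of the proof. Suppose the blocks near rank $i$ have length $\ell_i$. The null mass of the representatives is then about $\sum_{i\in S}q_i/\ell_i$. The chance that two given samples share a block is about $\sum_{i\in S}q_i^2\ell_i$. We need the first sum to be at most $\gamma$ and the second to be $O_\kappa(1/(L^2m))$.

A large multiple of $\ell_i=(i/m)^\alpha$ meets both needs for any $0<\alpha<1$. The choice $\alpha=1/2$ makes the two summands proportional, and it is the spacing of consecutive squares. The second-moment calculation of Dewasurendra (2026) charges $q_i^2\ell_i^2$ for retention probability $1/\ell_i$, and balancing that cost produces a cube root. The Zipfian rate does not depend on that particular profile.

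## 7 LIMITATIONS AND CONCLUSION

The argument is specific to Zipfian nulls and constant error probability. It relies on (2), which turns a constant-factor change of the cutoff into a usable margin of mass. For arbitrary nulls, discarding a tail can be suboptimal (Zhang, 2026, Proposition 4). We have not optimized the constants or the powers of $\kappa$.

Within the Zipfian class, the rate has an elementary explanation. Coordinates beyond about $2m$ are too light to account for distance $\varepsilon$, so a tester can ignore them. Coordinates beyond $m/2$ are heavy enough, and an adversary can rearrange them unnoticed until the first collision.

## A THE HARMONIC QUANTILE

We prove Corollary 1. Here $x=\varepsilon H_k$. Maximality of $m$ gives

$$x>H_k-H_{m+1}\ge\log\frac{k+1}{m+2},$$

so $m>ke^{-x}-2$. If $m\ge1$, then also $x\le H_k-H_m\le\log(k/m)$, so $m\le ke^{-x}$. The last bound is trivial for $m=0$.

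Now fix $\varepsilon\in(0,1)$. Since $\log k\le H_k\le1+\log k$, we have $ke^{-x}=\Theta(k^{1-\varepsilon})$. For large $k$ it follows that $m\ge8$ and $x\ge1$, and Theorem 1 gives $N^*(q,\varepsilon)=\Theta(H_k\sqrt m)=\Theta(k^{(1-\varepsilon)/2}\log k)$. $\square$
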